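\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathscr F}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Strong solutions of the Kushner-Stratonovich equation]{Strong solutions of the Kushner-Stratonovich equation with correlated L\'evy noises and bounded sensors under a correlation condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We regard the Kushner-Stratonovich equation of a jump diffusion as an equation driven by the innovation and a thinned Poisson random measure. The signal has Borel coefficients of linear growth. The sensor is bounded and Borel in the signal, the observation equation is Lipschitz in the observation, and the jump intensity is bounded away from zero and square-integrably close to one. The coefficients $\sigma_0,\sigma_1$ of the private and the shared Brownian noise satisfy $\sigma_1\sigma_1^*\le k(t)^2\sigma_0\sigma_0^*$. First, we prove pathwise uniqueness and strong existence if $k$ is bounded and the signal equation is weakly well posed, or if $k\in L^2$ and that equation is strongly well posed. Second, for bounded $k$ we show that uniqueness in law of the signal is also necessary. Finally, for every $k\notin L^2$ that is locally bounded on $(0,T]$, we construct a strongly well posed model whose Kushner-Stratonovich equation has no strong solution.
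\end{abstract}

\maketitle

\section{Introduction}

In a partially observed system $(X_t,Y_t)_{0\le t\le T}$ only $Y$ is recorded. The filter is the conditional law $\pi_t$ of the signal $X_t$ given the record up to time $t$. It satisfies the nonlinear Kushner-Stratonovich equation, and an unnormalized version satisfies the linear Zakai equation; see \cite{FKK}, and \cite{GG,Q} for systems with jumps. Whether these equations determine the filter has been studied through filtered martingale problems \cite{CC,KN,KO}, second moments \cite{LH} and duality \cite{CP,XXY}.

We consider the model of Qiao \cite{Q} on $\R^n\times\R^m$, in the form
\begin{align}
dX_t&=b_1(t,X_t)dt+\sigma_0(t,X_t)dB_t+\sigma_1(t,X_t)dW_t+\int_{\U_1}f_1(t,X_{t-},u)\tilde N_0(dt,du),\label{sig}\\
dY_t&=\sigma_2(t,Y_t)d\tilde W_t+\int_{\U_2}f_2(t,Y_{t-},u)\tilde N(dt,du).\label{obs}
\end{align}
Here $B,W$ are independent Brownian motions of dimensions $d,m$, and $d\tilde W_t=dW_t+h(t,X_t,Y_t)dt$. The measures $\nu_1,\nu_2$ are $\sigma$-finite on the standard Borel spaces $\U_1,\U_2$, and $\tilde N_0$ is a compensated Poisson measure with intensity $\nu_1(du)dt$. The integer-valued measure $N$ has compensator $\lambda(t,X_{t-},u)\nu_2(du)dt$ and no common jumps with $N_0$, and $\tilde N=N-\nu_2dt$.

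For bounded Lipschitz signal coefficients, with an invertibility condition on the jumps, Qiao obtained pathwise uniqueness for the Zakai equation and uniqueness in joint law for both equations \cite[Theorems 3.9, 3.10, 4.3]{Q}. Strong solutions and pathwise uniqueness for the Kushner-Stratonovich equation were set aside, because the law of its jump noise depends on the solution \cite[Remark 4.4]{Q}.

We obtain that noise by thinning a fixed Poisson measure, and then both notions make sense. We assume linear growth, a bounded sensor $h$, bounds on $\lambda$ as in \cite{Q}, and Lipschitz dependence on $y$. In place of continuity in $x$ we use the correlation condition
\begin{equation}\label{cor}
\sigma_1\sigma_1^*(t,x)\le k(t)^2\,\sigma_0\sigma_0^*(t,x).
\end{equation}
Under these assumptions we prove the following.
\begin{enumerate}
\item The Kushner-Stratonovich equation has a pathwise unique strong solution if $k$ is bounded and \eqref{sig} is weakly well posed, or if $k\in L^2$ and \eqref{sig} is strongly well posed (Theorem \ref{main}). The theorem also allows additional Lipschitz components with bounded diffusion coefficients, which need not satisfy \eqref{cor}.
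\item For bounded $k$ and a weakly solvable signal equation, this pathwise uniqueness is equivalent to uniqueness in law of the signal (Theorem \ref{nec}).
\item In the first result, $k\in L^2$ cannot be relaxed to any $k\notin L^2$ that is locally bounded on $(0,T]$ (Theorem \ref{sharp}).
\end{enumerate}

The solutions compared here share the innovation, not the observation. Uniqueness among solutions sharing the observation is a reformulation of uniqueness for the Zakai equation, and Theorem \ref{sharp} shows that it does not imply ours. Our notion is the one behind the innovations problem. For signals independent of the observation noise, see Szpirglas \cite{Sz} and Allinger and Mitter \cite{AM}. Krylov \cite{Kr} treated correlated nondegenerate diffusions with smooth coefficients. The closest work is that of Heunis and Lucic \cite{HL}, who proved the innovations conjecture for a continuous model in which the observation is fed back to the signal. As we recall it, their model factors the feedback coefficient through the diffusion coefficient of the signal, and we claim no priority for such a factorization. To our knowledge the new points are these: correlated signals that are only weakly well posed, observed jumps of state-dependent and possibly infinite intensity, uniqueness among all measure-valued solutions in this setting, and the threshold $k\in L^2$.

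We now describe the method. Condition \eqref{cor} lets us move the feedback of the filter into a Girsanov density for $B$. Two solutions are then represented by the same irregular particle with different weights, and we compare the square roots of the weights. Several ingredients are borrowed. Weighted particles come from \cite{KX}, and a Girsanov transformation of the private noise was used for McKean-Vlasov equations in \cite{HSS}. Thinning is classical; see \cite{BM}, and \cite{Pe} for quantum filters. The use of first moments for thinned jumps follows \cite{Gr}. The Zakai equation is only an intermediate step, which we handle by the second moment method of \cite{LH} and the superposition principle of \cite{RXZ}. Lemma \ref{two} adapts chaos and correlation arguments from \cite{LR,T2}. The counterexample builds on Tsirelson's equation \cite{T1}, whose relevance to filtering was noted in \cite{Be}.

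Section 2 introduces the two equations and the particle representation. Section 3 treats the Zakai equation and Section 4 the Kushner-Stratonovich equation. Section 5 contains the counterexample and Section 6 concludes. Three lemmas are proved in the appendix. Constants $C$ may vary from line to line.

\section{Nonlinear filtering problems}

\subsection{The framework}
All coefficients are Borel, and filtrations satisfy the usual conditions. We write $\br x=(1+|x|^2)^{1/2}$ and $\mu(F)=\int Fd\mu$. Growth and Lipschitz conditions on $f_i$ refer to the norm of $L^2(\nu_i)$. All such conditions are uniform in the remaining variables. The following hypothesis is always in force.

\medskip\noindent$(\mathbf H_0)$ The coefficients $b_1,\sigma_0,\sigma_1,f_1$ have linear growth in $x$, and $\sigma_2,f_2$ are Lipschitz with linear growth in $y$. There are constants $K,\iota>0$ and a function $G:\U_2\to[0,1]$ in $L^2(\nu_2)$ such that
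\[
|h|\le K,\qquad \iota\vee(1-G(u))\le\lambda(t,x,u)\le1 .
\]

Split $x=(x',x'')\in\R^{n'}\times\R^{n''}$, and split the rows of the signal coefficients accordingly. Either block may be absent.

\medskip\noindent$(\mathbf H')$ The coefficients $b_1',\sigma_0',\sigma_1',f_1'$ do not depend on $x''$, and $\sigma_1'\sigma_1'^*\le k(t)^2\sigma_0'\sigma_0'^*$ for a Borel function $k:[0,T]\to[0,\infty)$.

\medskip\noindent$(\mathbf H'')$ The coefficients $b_1'',\sigma_0'',\sigma_1'',f_1''$ are Lipschitz in $x''$, and $\sigma_0'',\sigma_1''$ are bounded. The sensor $h$ is Lipschitz in $(x'',y)$, and $\lambda$ is Lipschitz in $x''$ with constant $KG(u)$.

\medskip
No continuity in $x'$ is assumed. Under $(\mathbf H')$ the block $X'$ has an equation of its own. We call it \emph{weakly well posed} if weak existence and uniqueness in law hold for every initial law, and \emph{strongly well posed} if pathwise uniqueness holds as well. We shall assume one of the following.

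\medskip\noindent$(\mathbf A)$ The function $k$ is bounded and the equation of $X'$ is weakly well posed.

\noindent$(\mathbf B)$ We have $\int_0^Tk^2dt<\infty$ and the equation of $X'$ is strongly well posed.

\begin{remark}
The filtering equations in \cite{Q} are those below with $h=\sigma_2^{-1}b_2$. An observation with drift $b_2$, in which $N$ is compensated by $\lambda\nu_2dt$, has the form \eqref{obs} with $\sigma_2h=b_2+\int f_2(1-\lambda)d\nu_2$. We therefore take $h$ itself as the datum. The observed data are $(Y_0,\tilde W,N)$. They generate the filtration of $Y$ when $\sigma_2$ is invertible and $u\mapsto f_2(t,y,u)$ is injective and nonvanishing.
\end{remark}

The generator of \eqref{sig} is
\[
\mathcal L_tF=b_1\cdot\nabla F+\tfrac12\operatorname{tr}\big((\sigma_0\sigma_0^*+\sigma_1\sigma_1^*)\nabla^2F\big)+\int_{\U_1}[F(\cdot+f_1)-F-f_1\cdot\nabla F]d\nu_1 .
\]
Let $\mathcal T$ be the class of $C^2$ functions for which $|F|+\br x|\nabla F|+\br x^2|\nabla^2F|$ is bounded. For $F\in\mathcal T$,
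\begin{equation}\label{tay}
|F(x+z)-F(x)|\le\frac{C|z|}{\br x},\qquad |F(x+z)-F(x)-z\cdot\nabla F(x)|\le\frac{C|z|^2}{\br x^2}.
\end{equation}
This follows from Taylor's formula if $|z|\le\br x/2$, and from the bounds on $F$ and $\nabla F$ otherwise. Hence $\mathcal L_tF$ and $\sigma_1^*\nabla F$ are bounded. By cutoff and dominated convergence, the measure-valued equations below extend from $C_c^\infty$ to $\mathcal T$.

\subsection{The Zakai and Kushner-Stratonovich equations}
Call a pair of predictable functions $(\alpha_t,p_t(u))$ \emph{admissible} if $\alpha_t\in\R^m$, $|\alpha|\le K$ and $\iota\vee(1-G)\le p\le1$. Let $I$ be an $m$-dimensional Brownian motion, and let $N$ have compensator $p_t(u)\nu_2(du)dt$. Put
\[
\tilde W=I+\int_0^\cdot\alpha_sds,\qquad \check N=N-p\,\nu_2dt,\qquad \tilde N=\check N+(p-1)\nu_2dt,
\]
and let $Y$ be the unique solution of the Lipschitz equation \eqref{obs} with a given $\F_0$-measurable $Y_0$. Fix a probability measure $\pi_0$ on $\R^n$. We consider adapted, weakly c\`adl\`ag processes $\mu$ of finite nonnegative measures such that $\mu_0=\pi_0$ and, for $F\in C_c^\infty$,
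\begin{equation}\label{lin}
\begin{split}
d\mu_t(F)={}&\mu_t(\mathcal L_tF)dt+\mu_t\big(\sigma_1^*\nabla F+(h(t,\cdot,Y_t)-\alpha_t)F\big)\cdot dI_t\\
&+\int_{\U_2}\mu_{t-}\Big(\Big(\frac{\lambda(t,\cdot,u)}{p_t(u)}-1\Big)F\Big)\check N(dt,du).
\end{split}
\end{equation}

\begin{definition}
The collection $(\mu,Y,I,N)$ is a \emph{weak solution of the Zakai equation} if $\alpha=0$ and $p=1$. It is a \emph{weak solution of the Kushner-Stratonovich equation} if $\mu=\pi$ is probability-valued and
\begin{equation}\label{feed}
\alpha_t=\pi_{t-}(h(t,\cdot,Y_{t-})),\qquad p_t(u)=\pi_{t-}(\lambda(t,\cdot,u)).
\end{equation}
\emph{Uniqueness in joint law} means that $\pi_0$ and the law of $Y_0$ determine the law of $(\mu,Y,I,N)$. \emph{Pathwise uniqueness} for the Zakai equation means that two solutions on one filtered space with the same $(\pi_0,Y_0,I,N)$ are indistinguishable.
\end{definition}

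\begin{definition}
Let $\Pi$ be an $(\F_t)$-Poisson measure with marks $v=(u,\theta)\in\U_2\times[0,1]$ and intensity $dt\,dv$, where $dv=\nu_2(du)d\theta$. A solution of the Kushner-Stratonovich equation is \emph{driven by} $(I,\Pi)$ if
\begin{equation}\label{thin}
N(dt,du)=\int_{[0,1]}1_{\{\theta\le p_t(u)\}}\Pi(dt,du,d\theta).
\end{equation}
It is \emph{strong} if it is adapted to the augmented filtration of $(Y_0,I,\Pi)$. \emph{Pathwise uniqueness} means that two solutions $(\pi,Y)$, $(\bar\pi,\bar Y)$ on one filtered space with the same $(\pi_0,Y_0,I,\Pi)$ are indistinguishable.
\end{definition}

Every weak solution is driven by some $(I,\Pi)$ on an extension of its space. Indeed, give the atoms $(t,u)$ of $N$ independent marks, uniform on $[0,p_t(u)]$, and add those atoms of an independent Poisson measure that satisfy $\theta>p_t(u)$. The resulting measure has compensator $dt\,dv$, so it is Poisson \cite[II.4.8]{JS}.

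We use the Yamada-Watanabe theorem in the general form of \cite{Ku}. Pathwise uniqueness implies uniqueness of the joint law of solution and noises. Together with weak existence, it implies that a solution exists for any given noises and that every solution is strong.

We also use the following standard fact. If a martingale has bounded jumps and a bounded predictable bracket, then its stochastic exponential is a martingale whose supremum has all moments.

\begin{lemma}\label{gauge}
(i) Let $\mu$ solve \eqref{lin} under $\PP$, and define $\ell$ by
\begin{equation}\label{ell}
d\ell_t=\ell_{t-}\Big(\alpha_t\cdot d\tilde W_t+\int(p_t(u)-1)\tilde N(dt,du)\Big),\qquad\ell_0=1 .
\end{equation}
Then $(\ell\mu,Y,\tilde W,N)$ solves the Zakai equation under the probability $\ell_T^{-1}\PP$.

(ii) Let $(\rho,Y,\tilde W,N)$ solve the Zakai equation under $\tilde\PP$. Then $\ell=\rho(1)$ is a strictly positive martingale whose supremum has all moments. Under $\ell_T\tilde\PP$, the process $\pi=\rho/\ell$ solves the Kushner-Stratonovich equation with $I=\tilde W-\int\alpha\,dt$.
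\end{lemma}

\begin{proof}
(i) By It\^o's formula, $1/\ell$ is the stochastic exponential of $-\int\alpha\cdot dI+\int(1/p-1)d\check N$. By Girsanov's theorem, $\tilde W$ is Brownian and $N$ has compensator $\nu_2dt$ under $\ell_T^{-1}\PP$. Apply the product rule to $\rho(F)=\ell\mu(F)$. The Brownian terms and their covariation add up to $\rho(\sigma_1^*\nabla F+hF)\cdot d\tilde W$. The integrand of $\check N$ is $\rho_-((\lambda-1)F)$. The drift coming from the jumps is
\[
\int\big[(p-1)^2\rho(F)+(p-1)\rho((\lambda-p)F)\big]d\nu_2=\int(p-1)\rho((\lambda-1)F)d\nu_2,
\]
which turns $\check N$ into $\tilde N$.

(ii) Define $(\alpha,p)$ by \eqref{feed} where $\ell_->0$, and as $(0,1)$ elsewhere. The choice $F=1$ gives \eqref{ell}, hence the assertions on $\ell$. Girsanov's theorem and the product rule for $\ell^{-1}\rho(F)$ reverse the computation in (i).
\end{proof}

\subsection{A Kallianpur-Striebel formula driven by the innovation}\label{part}
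In this subsection we assume $(\mathbf H')$, $(\mathbf H'')$ and $k\in L^2$. With $+$ denoting the Moore-Penrose inverse, put
\[
\kappa(t,x')=(\sigma_0')^+\sigma_1',\qquad\gamma=\sigma_1-\sigma_0\kappa
\]
(with $\kappa=0$ if $n'=0$). By $(\mathbf H')$, the range of $\sigma_1'$ lies in that of $\sigma_0'$, and $\kappa$ has operator norm at most $k(t)$. Thus $\gamma'=0$. The block $\gamma''$ is bounded and Lipschitz in $x''$, with constants $C(1+k(t))$.

Let $(\Omega,(\F_t),\PP)$ carry $(Y_0,I,\Pi)$. Take a weak solution $(X',B,W,N_0)$ of the equation of $X'$, together with an initial variable $X_0''$ such that $X_0$ has law $\pi_0$. Let $Q(w,\cdot)$ be the conditional law of $(X_0,X',B,N_0)$ given $W=w$. Equip the product of $\Omega$ and the canonical space with the measure $\PP(d\omega)Q(I(\omega),d\omega^\circ)$ and the product filtration. Write $\E^\circ$ for integration in $\omega^\circ$.

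This is the construction of Yamada and Watanabe \cite[IV.1]{IW}. The restriction of $Q(w,\cdot)$ to time $t$ depends only on $w|_{[0,t]}$, and $B,N_0$ remain Brownian and Poisson under $Q(w,\cdot)$. Consequently $I,\Pi,B,N_0$ are independent noises for the product filtration, and $X'$ solves its equation with $I$ in place of $W$. Checking first on simple integrands, we also obtain the following rule.

\medskip\noindent$(\mathbf P)$ The operator $\E^\circ$ preserves adaptedness. It annihilates square-integrable stochastic integrals against $B$ and $\tilde N_0$, and it commutes with those against $I$ and $\tilde\Pi=\Pi-dt\,dv$.

\medskip
Given an admissible pair on $\Omega$, define $N$ by \eqref{thin} and $Y$ by \eqref{obs}. Put $\eta_t(x)=h(t,x,Y_t)-\alpha_t$ and consider
\begin{align}
dX_t&=(b_1-\gamma\eta_t)dt+\sigma_0dB_t+\sigma_1dI_t+\int f_1\tilde N_0(dt,du),\label{X}\\
dL_t&=L_{t-}\Big(g_t\cdot d(I,B)_t+\int q_t(v)\tilde\Pi(dt,dv)\Big),\qquad L_0=1,\label{L}
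\end{align}
where coefficients are evaluated at $(t,X_{t-})$ and
\[
g=(\eta,-\kappa\eta),\qquad q=1_{\{\theta\le p\}}(\lambda/p-1).
\]
Since $\gamma'=0$, the first block of \eqref{X} is solved by the same process $X'$ for every admissible pair. The second block is a Lipschitz equation with random coefficients, so it has a unique solution. Moreover $|g|\le C(1+k)$, $|q|\le G/\iota$ and $1+q\ge\iota$. Hence $L>0$, and $\sup_tL_t$ has all moments.

\begin{proposition}\label{KS}
The process $\mu_t(F)=\E^\circ[L_tF(X_t)]$ solves \eqref{lin}.
\end{proposition}

\begin{proof}
The covariation of $L$ and $F(X)$ is $L\nabla F\cdot(\sigma_1-\sigma_0\kappa)\eta\,dt$. It cancels the contribution of the drift $-\gamma\eta$. Up to integrals against $B$ and $\tilde N_0$, therefore,
\[
d(LF(X))=L\,\mathcal L_tF\,dt+L(\sigma_1^*\nabla F+\eta F)\cdot dI+\int L_-F(X_-)\,q\,\tilde\Pi(dt,dv).
\]
Now apply $(\mathbf P)$. The paths of $\mu$ are weakly c\`adl\`ag by dominated convergence.
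\end{proof}

\begin{remark}\label{exist}
Take $(\alpha,p)=(0,1)$. Proposition \ref{KS} and Lemma \ref{gauge}(ii) give weak solutions of both equations. Under the density $L_T$, the pair $(X,Y)$ solves \eqref{sig}--\eqref{obs} with the Brownian motions $B+\int\kappa h\,dt$ and $I-\int h\,dt$. By Bayes' formula, $\mu/\mu(1)$ is its filter.
\end{remark}

\section{The pathwise uniqueness for the Zakai equation}

We need three lemmas, which are proved in the appendix. The first two concern a general equation
\begin{equation}\label{gen}
dZ_t=b(t,Z_t)dt+\sigma(t,Z_t)d\beta_t+\int f(t,Z_{t-},e)\tilde{\mathcal N}(dt,de).
\end{equation}
Here $\beta$ is Brownian, $\mathcal N$ is Poisson with intensity $\nu(de)dt$, the coefficients $\sigma,f$ have linear growth, and $|b|\le\bar b(t)\br z$ with $\bar b\in L^1$. Let $\mathcal A$ be the generator. The laws of weak solutions are exactly the c\`adl\`ag solutions of the martingale problem for $\mathcal A$ \cite[II.2.42, III.2.26]{JS}.

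A \emph{tilt} of $\mathcal A$ is an operator
\[
\mathcal A^{g,r}F=\mathcal AF+\sigma g\cdot\nabla F+\int[F(\cdot+f)-F](r-1)d\nu .
\]
We require that $|g(t,z)|\le\bar g(t)$ with $\bar g\in L^2$, that $r(t,z,e)$ lie between two positive constants, and that $\sup_{t,z}\int(r-1)^2d\nu<\infty$.

\begin{lemma}\label{tilt}
Suppose that \eqref{gen} has uniqueness in law for a given initial law. Then, for that initial law:

(i) the martingale problem for each tilt has at most one solution;

(ii) all weak solutions of \eqref{gen} have the same joint law of $(Z,\beta,\mathcal N)$.
\end{lemma}

Part (ii) is a version with jumps of a theorem of Cherny \cite{Ch}.

\begin{lemma}\label{FK}
Let $\bar b,\bar g$ be constant, let $\mathcal B=\mathcal A^{g,r}$, and let $V(t,z)$ be bounded. Let $(M_t)$ be a Borel family of nonnegative measures with bounded masses, with $M_0(1)=1$, and with
\[
M_t(F)=M_0(F)+\int_0^tM_s(\mathcal BF+VF)ds,\qquad F\in C_c^\infty,\ t\le T.
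\]
Then $M_t(F)=\E[F(Z_t)\exp\int_0^tV(s,Z_s)ds]$ for some solution $Z$ of the martingale problem for $\mathcal B$.
\end{lemma}

\begin{lemma}\label{two}
Assume $(\mathbf H')$ and $(\mathbf A)$. Consider two copies of the equation of $X'$, driven by a common $W$ and by independent pairs $(B^i,N_0^i)$, $i=1,2$. This system has uniqueness in law for every initial law.
\end{lemma}

The second moments of the Zakai equation are governed by the doubled system
\begin{equation}\label{dbl}
\begin{split}
dX^i&=(b_1-\sigma_1h)(t,X^i,Y)dt+\sigma_0(t,X^i)dB^i+\sigma_1(t,X^i)d\tilde W+\int f_1(t,X^i_-,u)d\tilde N^i_0,\\
dY&=\sigma_2(t,Y)d\tilde W+\int f_2(t,Y_-,u)d\tilde N,
\end{split}
\end{equation}
where $i=1,2$, and $B^i,\tilde W,N_0^i,N$ are independent Brownian motions and Poisson measures.

\begin{theorem}[The Zakai equation]\label{zak}
Assume $(\mathbf H_0)$. Suppose that \eqref{dbl} has uniqueness in law for the initial law $\pi_0\otimes\pi_0\otimes\operatorname{Law}(Y_0)$. Then, for these initial data, the Zakai equation has pathwise uniqueness, and both filtering equations have uniqueness in joint law.
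\end{theorem}

\begin{proof}
Let $\rho^1,\rho^2$ be solutions with the same $(Y_0,\tilde W,N)$, and put $M_t=\E[\rho_t^1\otimes\rho_t^2\otimes\delta_{Y_t}]$. The masses are bounded by Lemma \ref{gauge}(ii). Let $\mathcal A$ be the generator of \eqref{dbl}, and write
\[
h_i=h(t,x^i,y),\quad\lambda_i=\lambda(t,x^i,u),\quad \partial=\sigma_1(t,x^1)^*\nabla_{x^1}+\sigma_1(t,x^2)^*\nabla_{x^2}+\sigma_2^*\nabla_y .
\]
Let $F=F_1\otimes F_2\otimes F_3$ with $F_i\in C_c^\infty$. By the product rule, the drift of $\rho^1(F_1)\rho^2(F_2)F_3(Y)$ is the integral against $\rho^1\otimes\rho^2\otimes\delta_Y$ of
\[
\mathcal AF+(h_1+h_2)\cdot\partial F+\int[F(x^1,x^2,y+f_2)-F](\lambda_1\lambda_2-1)d\nu_2+VF,
\]
where
\[
V=h_1\cdot h_2+\int(1-\lambda_1)(1-\lambda_2)d\nu_2 .
\]
Here we have rearranged the contribution of the jumps of $N$, which is
\[
\int\big[\lambda_1\lambda_2F(x^1,x^2,y+f_2)-(\lambda_1+\lambda_2-1)F-f_2\cdot\nabla_yF\big]d\nu_2 .
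\]
The product and its drift are dominated by $C\sup_t\rho_t^1(1)\rho_t^2(1)$, so we may take expectations. By density of tensor products, $M$ satisfies the equation of Lemma \ref{FK} for a tilt of $\mathcal A$ and the bounded potential $V$.

Lemmas \ref{FK} and \ref{tilt}(i) show that $M$ is the same for all pairs of solutions. Using the pairs $(\rho^1,\rho^1)$, $(\rho^1,\rho^2)$ and $(\rho^2,\rho^2)$, we get $\E|\rho^1_t(F_1)-\rho_t^2(F_1)|^2=0$. This gives pathwise uniqueness, and hence uniqueness in joint law, for the Zakai equation.

By Lemma \ref{gauge}(i), each solution of the Kushner-Stratonovich equation comes from a solution $\rho$ of the Zakai equation, through normalization and the density $\rho_T(1)$. Its joint law is therefore unique too.
\end{proof}

Under the hypotheses of \cite[Theorems 3.9, 3.10, 4.3]{Q}, the equation of $Y$ in \eqref{dbl} is Lipschitz, and so are those of $X^i$ once $Y$ is given. Theorem \ref{zak} thus contains these three results.

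\begin{proposition}\label{dblu}
Assume $(\mathbf H_0)$, $(\mathbf H')$, $(\mathbf H'')$, and either $(\mathbf A)$ or $(\mathbf B)$. Then \eqref{dbl} has uniqueness in law for every initial law.
\end{proposition}

\begin{proof}
We have $b_1-\sigma_1h=(b_1-\gamma h)-\sigma_0\kappa h$, and $|\kappa h|\le Kk\in L^2$. By Lemma \ref{tilt}(i), it suffices to treat the system with drift $b_1-\gamma h$.

Its two first blocks solve the system of Lemma \ref{two}. That system is unique in law, by the lemma under $(\mathbf A)$ and by the Yamada-Watanabe theorem under $(\mathbf B)$. Apply Lemma \ref{tilt}(ii) to it, including $N$ as a noise with zero coefficient, after conditioning on an arbitrary event of positive probability in $\sigma(X_0^1,X_0^2,Y_0)$. This determines the joint law of all initial values, all noises and the two first blocks. Finally, $Y$ and the second blocks are obtained from these by Picard iteration.
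\end{proof}

\section{The pathwise uniqueness for the Kushner-Stratonovich equation}

We now come to the main result.

\begin{theorem}[The pathwise uniqueness and strong existence]\label{main}
Assume $(\mathbf H_0)$, $(\mathbf H')$, $(\mathbf H'')$, and either $(\mathbf A)$ or $(\mathbf B)$. Then the Kushner-Stratonovich equation has pathwise uniqueness. For every $\pi_0$ and every $(Y_0,I,\Pi)$ it has a strong solution.
\end{theorem}

\begin{proof}
Weak existence was shown in Remark \ref{exist}. By the Yamada-Watanabe theorem it remains to prove pathwise uniqueness. Let $(\pi,Y)$ and $(\bar\pi,\bar Y)$ be solutions with the same $(\pi_0,Y_0,I,\Pi)$. Objects attached to the second solution carry a bar, and $\Delta a=a-\bar a$. In estimates that are integrated in time we ignore left limits.

\medskip\noindent\textbf{Step 1. A common representation.}
On a single product space, solve \eqref{X}--\eqref{L} for each of the two pairs given by \eqref{feed}. The particles $X,\bar X$ have the same first block. Both $\pi$ and the process of Proposition \ref{KS} solve \eqref{lin} for the pair $(\alpha,p)$. By Lemma \ref{gauge}(i), Theorem \ref{zak} and Proposition \ref{dblu}, they coincide. The same holds for $\bar\pi$, so
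\begin{equation}\label{rep}
\pi_t(F)=\E^\circ[L_tF(X_t)],\qquad\bar\pi_t(F)=\E^\circ[\bar L_tF(\bar X_t)].
\end{equation}

\noindent\textbf{Step 2. A distance.}
Let $\|\xi\|_\circ=(\E^\circ|\xi|^2)^{1/2}$. Put $\psi=\sqrt L$, $\delta=\Delta X''$ and $\phi(z)=|z|^2/\br z^2$, and define
\[
\Xi=\big(\Delta\psi,\ \psi\sqrt{\phi(\delta)},\ \Delta Y\big),\qquad D=\|\Xi\|_\circ,\qquad R=\sqrt{\phi(\delta)}+D .
\]
By \eqref{rep}, $\|\psi\|_\circ=\|\bar\psi\|_\circ=1$. Hence $\|\psi R\|_\circ\le2D$. Since $\Delta(\psi a)=\psi\Delta a+\bar a\Delta\psi$, for a deterministic number $\Lambda$ we have
\begin{equation}\label{rule}
|\bar a|\le\Lambda,\quad|\Delta a|\le\Lambda R\quad\Longrightarrow\quad\|\Delta(\psi a)\|_\circ\le3\Lambda D .
\end{equation}
The first blocks agree, and $|\delta|\wedge1\le\sqrt{2\phi(\delta)}$. Along the two particles, $(\mathbf H_0)$ and $(\mathbf H'')$ therefore give $|\Delta h|\le CR$ and $|\Delta\lambda|\le CGR$. Now $\alpha=\E^\circ[\psi\cdot\psi h]$ and $1-p=\E^\circ[\psi\cdot\psi(1-\lambda)]$. From \eqref{rule} and the Cauchy-Schwarz inequality,
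\begin{equation}\label{ap}
|\Delta\alpha|\le CD,\qquad|\Delta p|\le CGD,\qquad|\Delta\eta|\le CR .
\end{equation}

Fix $a_0>0$ and let $\tau=\inf\{t:|Y_t|\vee|\bar Y_t|\ge a_0\}\wedge T$. We work up to $\tau$, and $C$ may depend on $a_0$. Put $j=\sqrt{1+q}-1$, so that $|j|\le CG$. At an atom of $\Pi$ with mark $v$, the jump of $\Xi$ is
\[
J(v)=\big(\Delta(\psi j),\ \psi\sqrt{\phi(\delta)}\,j,\ \Delta(1_{\{\theta\le p\}}f_2(t,Y,u))\big).
\]
It vanishes outside the sets
\[
S_0=\{\theta\le p\wedge\bar p\},\qquad S_1=\{p\wedge\bar p<\theta\le p\vee\bar p\}.
\]
On $S_0$ we have $|\Delta j|\le C(|\Delta\lambda|+|\Delta p|)\le CGR$. On $S_1$ we have $\|J\|_\circ\le CG+|f_2|+|\bar f_2|$, and the section of $S_1$ at $u$ has length at most $CG(u)D$. Since $G\in L^2(\nu_2)$, it follows that
\begin{equation}\label{J}
\int_{S_0}\|J\|_\circ^2dv\le CD^2,\qquad\int_{S_1}\|J\|_\circ dv\le CD,\qquad\int|\Delta(j^2)|dv\le CR .
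\end{equation}

\noindent\textbf{Step 3. The dynamics of $D^2$.}
We claim that, up to $\tau$,
\begin{equation}\label{D2}
\begin{split}
dD_t^2={}&\Big(A_t+\int\|J_t\|_\circ^2dv\Big)dt+H_t\cdot dI_t\\
&+\int\big(\|\Xi_{t-}+J_t\|_\circ^2-\|\Xi_{t-}\|_\circ^2\big)\tilde\Pi(dt,dv),
\end{split}
\end{equation}
where $H$ is predictable and $A_t\le C(1+k(t)^2)D_t^2$.

Apply It\^o's formula to the squares of the three components of $\Xi$. For the first two, the stochastic integrals are square-integrable, by the moments of $L,\bar L$ and by \eqref{tay} for $\phi\in\mathcal T$. So $(\mathbf P)$ applies to them. The third component does not depend on $\omega^\circ$. This gives the form \eqref{D2}, and it remains to bound the three contributions to $A$.

For the first component, \eqref{L} gives
\[
d\psi=\psi_-\Big(\tfrac12g\cdot d(I,B)+\int j\,\tilde\Pi(dt,dv)-c\,dt\Big),\qquad c=\tfrac18|g|^2+\tfrac12\int j^2dv .
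\]
Both particles have the same $\kappa$. Thus $|\Delta g|\le C(1+k)R$ and $|\Delta c|\le C(1+k^2)R$, by \eqref{ap} and \eqref{J}. By \eqref{rule}, the contribution is
\[
\tfrac14\|\Delta(\psi g)\|_\circ^2-2\E^\circ[\Delta\psi\,\Delta(\psi c)]\le C(1+k^2)D^2 .
\]

For the second component, the covariation of $L$ and $\delta$ is $L(\Delta\gamma'')\eta\,dt$. Also $(\Delta\gamma'')\eta-\Delta(\gamma''\eta)=-\bar\gamma''\Delta\eta$. Hence the whole drift of $L\phi(\delta)$ is $L$ times
\begin{align*}
&\nabla\phi(\delta)\cdot(\Delta b_1''-\bar\gamma''\Delta\eta)+\tfrac12\sum_{i=0,1}\operatorname{tr}\big(\nabla^2\phi(\delta)\,\Delta\sigma_i''(\Delta\sigma_i'')^*\big)\\
&\qquad+\int\big[\phi(\delta+\Delta f_1'')-\phi(\delta)-\nabla\phi(\delta)\cdot\Delta f_1''\big]d\nu_1 .
\end{align*}
We have $|\nabla\phi(z)|=2|z|/\br z^4$. By $(\mathbf H'')$, \eqref{tay} and \eqref{ap}, the displayed expression is at most $C(1+k)R^2$ in absolute value. The drift of $\E^\circ[L\phi(\delta)]$ is therefore at most $C(1+k)D^2$. The contribution to $A$ is this drift minus a nonnegative jump term.

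For the third component,
\[
dY=\Big(\sigma_2\alpha+\int f_2(p-1)d\nu_2\Big)dt+\sigma_2dI+\int1_{\{\theta\le p\}}f_2\,\tilde\Pi(dt,dv).
\]
By \eqref{ap} and the Cauchy-Schwarz inequality, the drift and the Brownian coefficient of $\Delta Y$ are bounded by $CD$ before $\tau$. The contribution is at most $CD^2$, and the claim follows.

\medskip\noindent\textbf{Step 4. A first moment estimate.}
The jumps in $S_1$ contribute to \eqref{D2} at order $D$, so we pass to $D^\varepsilon=(D^2+\varepsilon)^{1/2}$. By It\^o's formula and concavity, its drift is at most
\[
\frac A{2D^\varepsilon}+\int\Theta(v)dv,\qquad\Theta=\big(\|\Xi+J\|_\circ^2+\varepsilon\big)^{1/2}-D^\varepsilon-\frac{\E^\circ[\Xi\cdot J]}{D^\varepsilon}.
\]
Concavity gives $\Theta\le\|J\|_\circ^2/(2D^\varepsilon)$, and the triangle inequality gives $\Theta\le2\|J\|_\circ$. Use the first bound on $S_0$ and the second on $S_1$. By \eqref{J}, the drift is at most $C(1+k^2)D^\varepsilon$, with $C$ independent of $\varepsilon$. Thus
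\[
\exp\Big(-C\int_0^{t\wedge\tau}(1+k^2)ds\Big)D^\varepsilon_{t\wedge\tau}
\]
is a nonnegative local supermartingale starting from $\sqrt\varepsilon$.

Take expectations and let $\varepsilon\downarrow0$, then $a_0\uparrow\infty$. We get $D=0$. Since $\psi>0$, this means $Y=\bar Y$, $L=\bar L$ and $X=\bar X$. By \eqref{rep}, $\pi=\bar\pi$.
\end{proof}

\begin{remark}
(i) Let $n''=0$, and let $f_1$ depend only on $u$. Let $b_1,\sigma_0,\sigma_1$ be bounded, $\sigma_0\sigma_0^*$ uniformly positive definite, and $\sigma_0\sigma_0^*+\sigma_1\sigma_1^*$ continuous. Then $(\mathbf A)$ holds by \cite[III.2.34]{JS}, with $b_1,h,\lambda$ merely Borel in $x$.

(ii) Condition $(\mathbf A)$ also holds for Tanaka's equation $dX=\operatorname{sgn}(X)(dB+dW)$, with $\operatorname{sgn}0=1$. The filter equation then has a strong solution, although the signal equation started at $0$ has none.

(iii) Under the hypotheses of \cite[Theorem 4.3]{Q}, Theorem \ref{main} upgrades uniqueness in law to pathwise uniqueness once $h$ is Lipschitz in $y$ and one more condition holds. Either $\lambda$ is Lipschitz in $x$ as in $(\mathbf H'')$, and we take $n'=0$; or \eqref{cor} holds with $k\in L^2$, and we take $n''=0$.

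(iv) If $\nu_2=0$ and $\sigma_2$ is invertible, Theorem \ref{main} shows that $Y_0$ and the innovation generate the filtration of $Y$.
\end{remark}

\begin{theorem}[The necessity of uniqueness in law]\label{nec}
Assume $(\mathbf H_0)$, $(\mathbf H')$ and $(\mathbf H'')$, with $n''=0$ and $k$ bounded. Suppose that \eqref{sig} has a weak solution for every initial law. Then the Kushner-Stratonovich equation has pathwise uniqueness for all initial data if and only if \eqref{sig} has uniqueness in law.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{main}. For necessity, take a weak solution $X$ of \eqref{sig} with initial law $\pi_0$ and Brownian motion $\beta=(W,B)$. Let $P_t$ be the orthogonal projection onto the kernel of $(\sigma_1,\sigma_0)(t,X_t)$, and let $\hat\beta$ be an independent Brownian motion. Then $X$ also solves \eqref{sig} with the Brownian motion $\int(1-P)d\beta+\int Pd\hat\beta$.

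Use this weak solution in Subsection \ref{part}, with $(\alpha,p)=(0,1)$ and $Y_0=0$. The vector $g=(h,-\kappa h)$ lies in the above kernel. So $L$ is driven by $\hat\beta$ and $\Pi$ alone, and these are independent of $(X,\beta)$. Hence $\E[L_t\mid X]=1$. The solution $\pi$ of Remark \ref{exist} therefore has mean $\E\pi_t(F)=\E F(X_t)$. Pathwise uniqueness implies uniqueness of the law of $\pi$. Thus all weak solutions of \eqref{sig} with initial law $\pi_0$ have the same marginals.

Let $\PP^1,\PP^2$ be two such laws that agree on $(X_{t_1},\dots,X_{t_l})$, where $t_1<\dots<t_l$. Let $\Gamma\in[0,1]$ be a function of these variables. Put $M_t(F)=\E^1F(X_t)$ for $t\le t_l$, and
\[
M_t(F)=\E^2[\Gamma F(X_t)]+\E^1[(1-\Gamma)F(X_t)],\qquad t\ge t_l .
\]
By Lemma \ref{FK} with $V=0$, the $M_t$ are the marginals of a weak solution. Hence $\E^2[\Gamma F(X_t)]=\E^1[\Gamma F(X_t)]$ for $t\ge t_l$. Induction on $l$ gives $\PP^1=\PP^2$.
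\end{proof}

\section{The sharpness of the correlation condition}

The model below satisfies every hypothesis of Theorem \ref{main} in case $(\mathbf B)$, except $k\in L^2$.

\begin{theorem}[The sharpness]\label{sharp}
Let $k\ge0$ be Borel and bounded on $[s,T]$ for every $s>0$, with $\int_0^Tk^2dt=\infty$. There is a model without jumps, with $n=3$ and $d=m=1$, in which $b_1=0$, $\sigma_2=1$, the coefficients $\sigma_0$ and $\sigma_1=k\sigma_0$ are bounded functions of $t$ alone, and $h=h(t,x)$ is bounded, such that for $Y_0=0$ and a suitable $\pi_0$:

(i) the Zakai equation has pathwise uniqueness, and the Kushner-Stratonovich equation has weak existence and uniqueness in joint law;

(ii) the Kushner-Stratonovich equation has no strong solution, and pathwise uniqueness fails for it.
\end{theorem}

\begin{proof}
\textbf{Step 1. The model.}
Choose $T\ge t_1>t_2>\cdots$ with $t_j\le4^{-j}$ and $K_j:=\int_{T_j}k^2dt\ge16^j$, where $T_j=(t_{j+1},t_j]$. On $T_j$ put $a=c_jk^2/K_j$ and $a^0=c_jk/K_j$. The constants $c_j>0$ are chosen so small that $a,a^0\le1$ and $c_{j+1}\le2^{-j}c_j$. Then
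\begin{equation}\label{a}
\int_{T_j}a\,dt=c_j,\qquad\int_{T_j}a^2dt\ge4^jc_j^2,\qquad\int_{T_j}(a^0)^2dt\le16^{-j}c_j^2 .
\end{equation}
Let $[j]\in\{0,1\}$ be the parity of $j$, and let $\chi_i$ be the indicator of $\bigcup_{[j]=i}T_j$. The signal is $(X^0,X^1,\epsilon)$, where $\epsilon$ is constant in time and uniform on $\{0,1\}$, and
\[
dX^i=\chi_i\,(a\,dW+a^0dB),\qquad X_0^i=0 .
\]
Let $s_j:\R\to[0,1]$ be $1$-periodic and $2^j$-Lipschitz, with $s_j(r)=r$ on $[0,1-2^{-j}]$. Define
\[
h(t,x^0,x^1,\epsilon)=2\cdot1_{\{\epsilon=[j]\}}\,s_j\big(x^{[j+1]}/c_{j+1}\big),\qquad t\in T_j,
\]
and $h=0$ at all other times.

We have $\chi_{1-\epsilon}h=0$, and $h$ does not depend on $x^\epsilon$. In each copy in \eqref{dbl}, the coordinate $x^{1-\epsilon}$ therefore has no drift, and it determines the drift of $x^\epsilon$. So \eqref{dbl} is solved explicitly, and Theorem \ref{zak} applies. The filter of $X$ given $Y=W+\int h\,dt$ is a weak solution \cite{FKK}, with $dY=\alpha\,dt+dI$ and $\alpha_t=\E[h(t,X_t)\mid\F_t^Y]$. This proves (i).

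\medskip\noindent\textbf{Step 2. An approximate Tsirelson recursion.}
Put
\[
\zeta_j=\frac1{c_j}\int_0^{t_j}\chi_{[j]}a\,dY,\qquad\xi_j=\frac1{c_j}\int_0^{t_j}\chi_{[j]}a\,dI .
\]
On $\{\epsilon=[j]\}$ we have $\chi_{[j+1]}h=0$. On this event, for $t\in T_j$,
\[
\frac{X_t^{[j+1]}}{c_{j+1}}=\zeta_{j+1}+\frac1{c_{j+1}}\int_0^{t_{j+1}}\chi_{[j+1]}a^0dB .
\]
By \eqref{a}, the last term has $L^2$ norm at most $4^{-j}$. Hence
\[
\E\big|h(t,X_t)-2\cdot1_{\{\epsilon=[j]\}}s_j(\zeta_{j+1})\big|\le C2^{-j}.
\]
By the filtering equation, $\PP(\epsilon=i\mid\F_t^Y)-\frac12$ is an integral against $I$ with integrand bounded by $2$. Its $L^1$ norm is thus at most $2\sqrt t$. Conditioning the previous estimate on $\F^Y_t$, we obtain
\[
\E|\alpha_t-s_j(\zeta_{j+1})|\le C2^{-j},\qquad t\in T_j .
\]
The difference $\zeta_j-\xi_j$ is a weighted average of $\alpha$ over $T_j$, plus a term bounded by $2\sum_{i>j}c_i/c_j\le C2^{-j}$. Therefore
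\[
\E|\zeta_j-\xi_j-s_j(\zeta_{j+1})|\le C2^{-j}.
\]

On $T_{j+1}$ the process $h(t,X_t)$ is constant and determined by $X_{t_{j+2}}$. So $\zeta_{j+1}$ is the sum of a variable determined at time $t_{j+2}$ and an independent Gaussian variable of variance at least $1$. Its fractional part has density at most $2$. Thus $s_j(\zeta_{j+1})\equiv\zeta_{j+1}$ modulo $1$, outside an event of probability at most $2^{1-j}$.

Let $e(r)=\exp(2\pi\mathrm ir)$. We conclude that $\E|e(\zeta_j)-e(\xi_j+\zeta_{j+1})|\le C2^{-j}$. Summing these errors, we can fix $j$ so large that
\begin{equation}\label{half}
\E\big|e(\zeta_j)-e(\zeta_{l+1}+\xi_j+\dots+\xi_l)\big|\le\tfrac12\qquad\text{for all }l\ge j .
\end{equation}

\noindent\textbf{Step 3. The solution is not strong.}
Let $\mathscr I_l=\sigma(I_t-I_{t_l}:t\ge t_l)$. The variable $\zeta_{l+1}+\xi_j+\dots+\xi_l$ is the sum of an $\F^Y_{t_{l+1}}\vee\mathscr I_l$-measurable variable and an integral $\int_{T_l}w\,dI$, with deterministic $w\ge a/c_l$. This integral is Gaussian and independent of that $\sigma$-field. Its variance is at least $4^l$ by \eqref{a}. Hence \eqref{half} gives
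\[
\E\big|\E[e(\zeta_j)\mid\mathscr I_l]\big|\le\tfrac12+\exp(-4^l).
\]
As $l\to\infty$, the $\sigma$-fields $\mathscr I_l$ increase to $\sigma(I)$. Thus $\E|\E[e(\zeta_j)\mid I]|\le\frac12$.

Since $|e(\zeta_j)|=1$, the observation $Y$ is not a function of $I$. Neither is the filter, because $dY=\pi_t(h)dt+dI$. By uniqueness in joint law, no solution is strong. By the Yamada-Watanabe theorem, pathwise uniqueness fails.
\end{proof}

\section{Conclusion}

Under $(\mathbf H_0)$, $(\mathbf H')$, $(\mathbf H'')$ and either $(\mathbf A)$ or $(\mathbf B)$, the Kushner-Stratonovich equation has a pathwise unique strong solution, with no continuity of the coefficients in $x'$. In case $(\mathbf B)$, the square integrability of $k$ is optimal in the sense of Theorem \ref{sharp}. We have not treated unbounded sensors, intensities that may vanish, or sensors that are merely Borel in the observation.

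\section{Appendix}

\noindent\textbf{The proof of Lemma \ref{tilt}.}
(i) Let $\mathsf K_{t,z}(dw)$ be the image of $\nu$ under $f(t,z,\cdot)$, restricted to $w\ne0$. The image of $r\nu$ has a jointly Borel density $r^\sharp(t,z,w)$ with respect to $\mathsf K_{t,z}$. By Jensen's inequality, $r^\sharp$ obeys the same bounds as $r$.

Let $\PP^1,\PP^2$ solve the tilted problem. Then so does $(\PP^1+\PP^2)/2$. Under this measure, let $Z^c$ be the continuous martingale part of the canonical process and $\mu^Z$ its jump measure. Let $\Lambda$ be the stochastic exponential of
\[
-\int g\cdot\sigma^+dZ^c+\int(1/r^\sharp-1)\,(\mu^Z-r^\sharp\mathsf K\,dt).
\]
It is a strictly positive martingale under each $\PP^i$. By Girsanov's theorem, $\Lambda_T\PP^1$ and $\Lambda_T\PP^2$ solve the martingale problem for $\mathcal A$. They are therefore equal, and so $\PP^1=\PP^2$.

(ii) Let $g(t)$ be deterministic and bounded. Let $\varphi(t,e)\ge0$ be deterministic and bounded, and zero for $e$ outside a set of finite measure. Up to a constant factor,
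\[
\Lambda=\exp\Big(\int g\cdot d\beta-\int\varphi\,d\mathcal N\Big)
\]
is a Girsanov density. Under it, $Z$ solves the martingale problem for the tilt with $r=e^{-\varphi}$. By (i), $\E[\Gamma(Z)\Lambda]$ is the same for all weak solutions, for every bounded Borel $\Gamma$. These expectations determine the joint law. \qed

\medskip\noindent\textbf{The proof of Lemma \ref{FK}.}
We use the following case of \cite[Theorem 1.5]{RXZ}. Suppose that a L\'evy type operator has bounded Borel drift and diffusion coefficients, and that its L\'evy kernel has bounded second moments. Then every weakly continuous probability solution of its Fokker-Planck equation is the marginal curve of a c\`adl\`ag martingale solution.

Multiplying $M_t$ by $e^{-Ct}$, we may assume $V\le0$. The map $\Phi(z)=z/\br z$ is a diffeomorphism onto the open unit ball $O$, and its components belong to $\mathcal T$. By \eqref{tay}, it transforms $\mathcal B$ into an operator on $O$ with the bounds just listed. Fix a point $o$ with $|o|=2$. Add a jump to $o$ at rate $-V$, and set all coefficients equal to zero outside $O$. The curve
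\[
M_t\circ\Phi^{-1}+(1-M_t(1))\delta_o
\]
is a weakly continuous probability solution of the resulting Fokker-Planck equation. Let $\hat Z$ be a martingale solution with these marginals. Its paths lie in $\bar O\cup\{o\}$. Since $1_{\bar O}(\hat Z)$ is a supermartingale, $\hat Z$ stays at $o$ from its hitting time $\zeta$ on.

Let $\varphi_\varepsilon(w)=(1+\varepsilon-|w|^2)^{-1}$ on $\bar O$, and $\varphi_\varepsilon(o)=0$. Then $\varphi_\varepsilon\circ\Phi=\br z^2/(1+\varepsilon\br z^2)$ is an increasing concave function of $\br z^2$. By linear growth, $e^{-Ct}\varphi_\varepsilon(\hat Z_t)$ is a supermartingale, with $C$ independent of $\varepsilon$. The probability that $\hat Z$ or $\hat Z_-$ meets the unit sphere is therefore at most $e^{CT}\varepsilon\,\E\varphi_\varepsilon(\hat Z_0)$, which tends to $0$. So $Z=\Phi^{-1}(\hat Z)$ is c\`adl\`ag and bounded before $\zeta$.

Put $\Lambda_t=1_{\{t<\zeta\}}\exp(-\int_0^tV(s,Z_s)ds)$. By the product rule, $\Lambda$ is a bounded martingale. So is $\Lambda_tF(Z_t)-\int_0^t\Lambda_s\mathcal BF(Z_s)ds$ for $F\in C_c^\infty$. Under the density $\Lambda_T$, the process $Z$ thus solves the martingale problem for $\mathcal B$ on $[0,T]$. Finally,
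\[
\E\Big[\Lambda_TF(Z_t)\exp\int_0^tV\,ds\Big]=\E\big[1_{\{t<\zeta\}}F(Z_t)\big]=M_t(F).
\]
This proves the lemma. \qed

\medskip\noindent\textbf{The proof of Lemma \ref{two}.}
We drop the primes and let $k\le k_0$. The law $\PP^i$ of $X^i$ is determined by its initial law. We apply the fundamental representation theorem \cite[III.4.29]{JS} to this unique martingale solution. It says that each $\xi\in L^2(\PP^i)$ is an orthogonal sum
\[
\xi=\E[\xi\mid X_0]+\int_0^T\zeta_s\cdot dX_s^c+\int U\,d\tilde\mu^X,
\]
where $\zeta,U$ are predictable functionals of $X$, and $\tilde\mu^X$ is its compensated jump measure. Put $(S\xi)_s=\sigma_1(s,X_s)^*\zeta_s$. With $c=k_0^2/(1+k_0^2)<1$, hypothesis $(\mathbf H')$ gives
\begin{equation}\label{contr}
\int_0^T\E|(S\xi)_s|^2ds\le c\,\E\int_0^T\big(|\sigma_0^*\zeta_s|^2+|\sigma_1^*\zeta_s|^2\big)ds\le c\,\E\xi^2 .
\end{equation}
The two copies share only the noise $W$. For $\xi^i\in L^2(\PP^i)$, the It\^o isometry therefore yields
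\begin{align*}
\E[\xi^1(X^1)\xi^2(X^2)]={}&\E\big[\E[\xi^1\mid X_0^1]\,\E[\xi^2\mid X_0^2]\big]\\
&+\int_0^T\E\big[(S\xi^1)_s(X^1)\cdot(S\xi^2)_s(X^2)\big]ds .
\end{align*}
Take two solutions of the system with the same initial law, and let $\mathsf B(\xi^1,\xi^2)$ be the difference of the two left sides. This is a bilinear form of norm at most $2$ on $L^2(\PP^1)\times L^2(\PP^2)$. The initial terms cancel, so
\[
\mathsf B(\xi^1,\xi^2)=\int_0^T\sum_{l=1}^m\mathsf B\big((S\xi^1)^l_s,(S\xi^2)_s^l\big)ds .
\]
By \eqref{contr} and the Cauchy-Schwarz inequality, $\|\mathsf B\|\le c\|\mathsf B\|$. Hence $\mathsf B=0$, and the two laws agree. \qed

\end{document}
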